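# HOW SHARP IS OCCAM'S RAZOR?

Claude

*Autonomous unpublished manuscript*

We determine, to first order as $r\to\infty$, the number of observations needed to learn the hardest class of $r$ hypotheses, when the learner may toss coins, compute without limit, and answer with a function outside the class. For error $\varepsilon\le 1/4$ and fixed failure probability $\delta\le 1/20$, this number is $(\log_2 r)/(2\varepsilon)$. For small $\varepsilon$, that is 28 percent below the classical bound for consistent hypotheses. For $\delta\le r^{-0.443}$ the classical bound is optimal, and a single formula covers both cases and the range between them. With errors in the sample, two labels, $\delta\le1/2$ and excess error $\varepsilon\to0$, the number is $(\sqrt{\ln r}+\sqrt{\ln(1/\delta)})^2/(2\varepsilon^2)$ for $\delta\ge r^{-1/9}$, and $(\frac23\ln r+2\ln(1/\delta))/\varepsilon^2$ for smaller $\delta$.

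*Keywords:* Machine learning, Occam's Razor, sample complexity, agnostic learning, error exponent

> "It is vain to do with more what can be done with fewer"
> William of Occam

## 1. Introduction

Occam's advice to be sparing with entities was given a quantitative justification by Blumer, Ehrenfeucht, Haussler and Warmuth [1]. If the truth is one of $r$ hypotheses, then the chance that $m$ independent observations leave standing a hypothesis of error larger than $\varepsilon$ is at most $r(1-\varepsilon)^m$. For small $\varepsilon$, each bit spent on describing hypotheses is thus paid for with $(\ln 2)/\varepsilon$ observations. The order of magnitude is known to be right [3]. Still, one may ask whether the Razor multiplies observations beyond necessity. Is $\ln 2$ the true price of a bit, or only the price charged by one method? A footnote of [1] sets aside hypotheses from outside the class, as well as errors in the sample. We admit both and find the exact price.

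Without errors, and for $\varepsilon\le1/4$, we show that the least failure probability that can be guaranteed for every class of $r$ hypotheses is

$$B(r,m,\varepsilon)=\min_{0\le\rho\le1}\ r^{\rho}\bigl(1-2(1-2^{-\rho})\varepsilon\bigr)^m, \tag{1}$$

up to a factor polynomial in $\log r$. The choice $\rho=1$ gives the bound of [1]. That bound turns out to be optimal when high confidence is demanded, and wasteful at fixed confidence. With errors, and for two labels, we find the leading constant of the sample size as $r\to\infty$ and $\varepsilon\to0$, at every confidence level of at least one half. Our learners are randomized and examine all $r$ hypotheses, so these results concern observations and not running time.

Optimal sample sizes in terms of the Vapnik–Chervonenkis dimension are known up to constant factors, both without errors [6] and with them [12]. Sharp constants are known for some expected errors. On-line prediction with $r$ experts costs $\frac12\log_2 r$ expected mistakes when one expert is perfect, and regret $\sqrt{(m/2)\ln r}$ in general [2]. The rate of half a mistake per bit also appears in the Bayesian analysis of [7]. Kontorovich and Pinelis [10] find the expected excess error on a shattered set, and Hendel and Feder [8] study error exponents for a fixed class and distribution.

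Our constants for fixed $\delta$ are therefore the ones that [2] and on-line to batch conversion [11] would suggest. The contribution here is the exact dependence on $\delta$, with matching lower bounds, for learners that must commit to one label at every point. Expression (1) is familiar elsewhere: it is the random coding bound of Elias [4] and Gallager [5] for a binary channel that erases a fraction $1-2\varepsilon$ of its input. The exponent $\rho$, and the use of parity codes and changes of measure in the lower bounds, are borrowed from that theory.

## 2. The Razor honed

Let $H$ be a class of at most $r$ functions from a countable domain $X$ into a finite range. A *sample* of $f\in H$ consists of $m$ pairs $(x,f(x))$, with the points drawn independently from a distribution $P$. The *error* of a function $g$ is $P\{x:g(x)\ne f(x)\}$. A *learner* is a randomized map from samples to functions on $X$ with the same range. It may depend on $H$, $m$ and the desired accuracy and confidence, but not on $f$ or $P$. It *fails* if its output has error larger than $\varepsilon$. We write

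$$\Delta(r,m,\varepsilon)=\sup_{|H|\le r}\ \inf_{\text{learners}}\ \sup_{f,P}\ \Pr[\text{failure}].$$

For upper bounds we may identify two points whenever each hypothesis takes the same value at both. The domain then becomes a finite list $x_1,\dots,x_T$, in an arbitrary fixed order. On-line to batch conversion goes through the observations in order of arrival. Our learner goes through the *domain* instead, and fixes each label when it comes to it.

Fix $0<\rho\le1$ and put $\gamma=\gamma_\rho=2(1-2^{-\rho})\le1$. For every probability vector $(p_y)$ there is a probability vector $(\sigma_y)$ with

$$1-\gamma(1-\sigma_y)\ge p_y^{\rho}\qquad\text{for all }y. \tag{2}$$

To see this, it is enough to check that $\sum_y(p_y^\rho-1+\gamma)_+\le\gamma$. If $j\ge1$ terms are positive, then by concavity their sum is at most $j^{1-\rho}-j(1-\gamma)$. This function of $j$ is concave and equals $\gamma$ at $j=1$ and $j=2$, so it is at most $\gamma$ at every positive integer. We fix one such $(\sigma_y)$ for each $(p_y)$.

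The *sweep* with parameter $\rho$ keeps a set $V$ of hypotheses, initially $H$, and visits $x_1,\dots,x_T$ in turn. At $x_i$, let $p_y$ be the fraction of $V$ with value $y$.

(a) If $x_i$ occurs in the sample, then $g(x_i)$ is its observed label, and the hypotheses that disagree with this label are removed from $V$.

(b) Otherwise $g(x_i)$ is drawn from $(\sigma_y)$, and $V$ is unchanged.

The output $g$ is an ordinary function, consistent with the sample.

**2.1. Lemma.** *For every $f\in H$, every $P$ and every $0<\varepsilon<1$, the sweep has error at least $\varepsilon$ with probability at most $r^\rho(1-\gamma_\rho\varepsilon)^m$.*

**Proof.** Let $q_i=1-\sigma_{f(x_i)}$, computed at $x_i$ whether or not this point was observed. Let $Z$ be the product of $1-\gamma q_i$ over the distinct observed points. At such a point $|V|$ is multiplied by $p_{f(x_i)}$, and $f$ is never removed. Hence (2) gives $Z\ge r^{-\rho}$. It remains to prove that

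$$E\bigl[Z\cdot\mathbf 1\{\text{error}\ge\varepsilon\}\bigr]\le(1-\gamma\varepsilon)^m. \tag{3}$$

Let $\pi_i=P\{x_i,\dots,x_T\}$. Suppose the sweep is started at $x_i$, with current set $V\ni f$, on a sequence of $k$ observations from $\{x_i,\dots,x_T\}$. Multiply its product $Z$ by the indicator that it mislabels mass at least $e$ among these points, and average over its coins. Let $A_i(V,k,e)$ be the sum of this quantity over all such sequences, each weighted by the product of the masses of its points.

Clearly $A_i(V,k,e)=0$ for $e>\pi_i$. We show by downward induction on $i$ that

$$A_i(V,k,e)\le(\pi_i-\gamma e)^k\qquad\text{for all real }e\le\pi_i,$$

where $0^0=1$. For $i=T+1$ this is immediate.

For the inductive step, write $a=P\{x_i\}$, $q=q_i$ and $z=\pi_i-\gamma e$. Let $V'$ consist of the members of $V$ that agree with $f$ at $x_i$. Sorting the sequences by the number $j$ of occurrences of $x_i$ gives

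$$\begin{aligned}A_i(V,k,e)={}&(1-\gamma q)\sum_{j\ge1}\binom kj a^jA_{i+1}(V',k-j,e)\\&+(1-q)A_{i+1}(V,k,e)+qA_{i+1}(V,k,e-a).\end{aligned}$$

If $e>\pi_{i+1}$, only the last term survives, and it is at most $(z-a+\gamma a)^k\le z^k$. If $e\le\pi_{i+1}$, then $z-a\ge0$ and the right side is at most

$$(1-\gamma q)\bigl(z^k-(z-a)^k\bigr)+(1-q)(z-a)^k+q(z-a+\gamma a)^k.$$

Since $\gamma\le1$, convexity gives $(z-a+\gamma a)^k\le\gamma z^k+(1-\gamma)(z-a)^k$. After this substitution the terms in $(z-a)^k$ cancel, and $z^k$ remains. This completes the induction, and the case $i=1$ is (3). □

Two obstacles together show that the lemma cannot be substantially improved. One is a parity function about which too few equations have been seen. The other is a single point that has not been seen at all.

Let $H_n$ be the class of the $2^{n+1}$ functions $f_{w,b}$, with $w\in\{0,1\}^n$ and $b=\pm1$, defined on the cube $\{0,1\}^n$ and two extra points $*$ and $\circ$ by

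$$f_{w,b}(x)=(-1)^{w\cdot x}\ \text{ on the cube},\qquad f_{w,b}(*)=b,\qquad f_{w,b}(\circ)=1.$$

For a $\pm1$-valued function $g$, let $\hat g(w)$ be the average of $g(x)(-1)^{w\cdot x}$ over the cube. Then $g$ differs from $f_{w,b}$ on a fraction $(1-\hat g(w))/2$ of the cube. Parseval's identity $\sum_w\hat g(w)^2=1$ gives, for $\xi>0$,

$$\#\{w:\hat g(w)\ge\xi\}\le\xi^{-2}. \tag{4}$$

**2.2. Theorem.** *There is an absolute constant $0<c\le1$ such that, for all $r\ge2$, $m\ge1$ and $0<\varepsilon\le1/4$,*

$$\frac{c\,B(r,m,\varepsilon)}{(\log_2r)^{5/2}}\le\Delta(r,m,\varepsilon)\le B(r,m,\varepsilon).$$

*The lower bound holds already for two labels.*

**Proof.** The upper bound is Lemma 2.1.

For the lower bound, first take two hypotheses that differ only at a point of mass slightly more than $\varepsilon$. They give $\Delta\ge\frac12(1-\varepsilon)^m\ge B/(2r)$, so we may assume that $r$ is large.

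Put $n=\lfloor\log_2r\rfloor-1$ and $\xi=1/(4n)$. Choose the integer $\ell$ with $32n^2\le2^\ell<64n^2$, and let $k=n-\ell\ge1$. Then $2^k\ge r/(256n^2)$. We claim that, whenever $0<u\le2\varepsilon$ and $um\le2n$,

$$\Delta\ge\frac18\sum_{j\le k}\binom mj u^j\Bigl(1-\varepsilon-\frac u2\Bigr)^{m-j}. \tag{5}$$

Let $P$ spread mass $u$ uniformly over the cube, put mass $\varepsilon-u(1-\xi)/2$ on $*$, and put the rest on $\circ$. Draw the target uniformly from $H_n$. Since $1-\varepsilon-u/2\ge1/2$, the mass of $\circ$ is at least $(1-\varepsilon-u/2)(1-u\xi)$. Also $(1-u\xi)^m\ge1-um\xi\ge1/2$. Thus, with probability at least half the sum in (5), the sample misses $*$ and has at most $k$ observations in the cube.

Given such a sample, $b$ is uniform, and $w$ is independently uniform on an affine subspace with at least $2^\ell\ge2\xi^{-2}$ elements. By (4), with probability at least $1/4$ the output has both $g(*)\ne b$ and $\hat g(w)<\xi$. Its error then exceeds $\varepsilon$. This proves (5).

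If $2\varepsilon m\le k$, take $u=2\varepsilon$. The sum in (5) is the probability that a binomial variable of mean at most $k$ is at most the integer $k$. A median of a binomial variable is at most the ceiling of its mean, so

$$\Delta\ge1/16\qquad\text{when }2\varepsilon m\le k. \tag{6}$$

As $B\le1$, this settles the first case.

Now let $k<2\varepsilon m$. We keep only the term $j=k$ of (5). Put $\beta=\binom mk(k/m)^k(1-k/m)^{m-k}$, which is $\Omega(k^{-1/2})$ by Stirling's formula. For positive $v,v'$ with $v/(v+v')=k/m$ we have

$$\binom mk v^kv'^{\,m-k}=\beta(v+v')^m.$$

If $k/m\ge\varepsilon/(1-\varepsilon)$, take $u=2\varepsilon$, $v=2^{-\rho}u$ and $v'=1-2\varepsilon$. As $\rho$ goes from $0$ to $1$, the ratio $v/(v+v')$ goes from $2\varepsilon$ to $\varepsilon/(1-\varepsilon)$, so some $\rho$ makes it equal to $k/m$.

If $k/m<\varepsilon/(1-\varepsilon)$, take $\rho=1$, $u=2(1-\varepsilon)k/m$, $v=u/2$ and $v'=1-\varepsilon-u/2$. Again the ratio is $k/m$.

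In both cases $u\le2\varepsilon$ and $um\le2k$, and the term $j=k$ equals

$$\beta\,2^{\rho k}(1-\gamma_\rho\varepsilon)^m\ge\frac{\beta B}{256n^2}.\qquad\square$$

The theorem can be turned into a statement about sample size. Let $m(r,\varepsilon,\delta)$ be the least $m$ for which every class of at most $r$ hypotheses has a learner that fails with probability at most $\delta$, for all $f$ and $P$. From now on we write

$$L=\ln r,\qquad D=\ln(1/\delta).$$

**2.3. Corollary.** *As $r\to\infty$, uniformly in $0<\varepsilon\le1/4$ and $0<\delta\le1/20$,*

$$m(r,\varepsilon,\delta)=(1+o(1))\,M(D),\qquad\text{where}\quad M(D)=\inf_{0<\rho\le1}\frac{\rho L+D}{-\ln(1-\gamma_\rho\varepsilon)}.$$

**Proof.** The function $M$ is increasing and concave. By the inequality of the means,

$$1-\gamma_\rho\varepsilon=(1-2\varepsilon)+2\varepsilon\,2^{-\rho}\ge2^{-2\varepsilon\rho},$$

and the two sides agree to first order as $\rho\to0$. Hence $M(0)=(\log_2r)/(2\varepsilon)$, which tends to infinity. Taking $\rho=\sqrt{D/L}$ and using $-\ln(1-\gamma_\rho\varepsilon)\ge\gamma_\rho\varepsilon$, we also get

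$$M(D)=(1+o(1))M(0)\qquad\text{when }D=o(L). \tag{7}$$

Lemma 2.1 gives $m(r,\varepsilon,\delta)\le\lceil M(D)\rceil$. For the other direction, put $D_0=\ln((\log_2r)^{5/2}/c)=o(L)$. If $D\le D_0$, then (6) and (7) give

$$m(r,\varepsilon,\delta)>k/(2\varepsilon)=(1-o(1))M(D).$$

If $D>D_0$, then Theorem 2.2 gives $m(r,\varepsilon,\delta)\ge M(D-D_0)$. By concavity and (7),

$$M(D)-M(D-D_0)\le M(D_0)-M(0)=o(M(0)).\qquad\square$$

Two special cases deserve mention. First, when $\delta$ is fixed, or more generally $\delta=r^{-o(1)}$, the sample size is $(1+o(1))(\log_2r)/(2\varepsilon)$. Under any encoding, then, a function known to have complexity at most $n$ bits can be learned from $(1+o(1))n/(2\varepsilon)$ observations. For some encodings no learner does better.

Second, suppose that $L+D\ge\log_2r$, that is,

$$\delta\le r^{1-1/\ln2}=r^{-0.4426\ldots}.$$

The function $\phi(\rho)=-\ln(1-\gamma_\rho\varepsilon)$ is concave, and $\phi'(1)=\varepsilon\ln2/(1-\varepsilon)\ge\phi(1)\ln2$. Therefore

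$$\frac{\phi(\rho)}{\phi(1)}\le1-(1-\rho)\ln2\le\frac{\rho L+D}{L+D},$$

so the infimum is attained at $\rho=1$. In this range $M(D)=(L+D)/(-\ln(1-\varepsilon))$. This is exactly the sample size derived in [1], and no learner improves on it to first order.

Finally, a standard example shows that the saving in the first case requires leaving $H$. Let the hypotheses be the coordinate functions on $\{0,1\}^r$, and choose the target at random. Let the target coordinate always be $0$, and let the others be $1$ independently with probability slightly more than $\varepsilon$. Given the sample, all consistent hypotheses are equally likely to be the target. A learner confined to $H$ thus fails with probability $\Omega(\min\{1,r(1-\varepsilon)^m\})$.

## 3. The Razor with errors in the sample

We now take the range to be $\{-1,+1\}$, and let $P$ be an arbitrary distribution on labelled points $(x,y)$. The error of $g$ is $P\{g(x)\ne y\}$. Its *excess* is its error minus the least error of a member of $H$. Let $m^*(r,\varepsilon,\delta)$ be the least $m$ for which every class of at most $r$ hypotheses has a learner whose excess is larger than $\varepsilon$ with probability at most $\delta$, for all $P$.

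The new difficulty is that a point may be observed many times, with conflicting labels, and must still receive a single label. We sweep the domain as before, and let each point's own observations shift the vote of the hypotheses.

Fix $s\ge3$ and a small $\gamma>0$, and put

$$\kappa=(s+1)/8,\qquad\eta=\gamma^{1/4},\qquad\lambda=(1+\eta)\kappa\gamma.$$

Write $[u]_0^1$ for $u$ truncated to the interval $[0,1]$. The *weighted sweep* starts with weight $1$ on every hypothesis and visits $x_1,\dots,x_T$. At $x_i$, let $p_y$ be the share of the total weight on hypotheses with value $y$. Let $N_y$ be the number of observations equal to $(x_i,y)$.

(a) The label $g(x_i)=d\in\{-1,+1\}$ is chosen with probability $[p_d+\lambda(N_d-N_{-d})]_0^1$. These two probabilities add up to $1$.

(b) The weight of each hypothesis that disagrees with $d$ is multiplied by $K^s$, where

$$K=(1+\gamma)^{-N_d}(1-\gamma)^{-N_{-d}}.$$

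Updates that depend on the learner's own prediction have been used before to obtain high-probability bounds for convex losses [9,13].

The total weight is multiplied by $W=p_d+p_{-d}K^s$. If a hypothesis has value $a$ at $x_i$, then the ratio of the total weight to its own weight is multiplied by

$$R_a=\begin{cases}W&\text{if }d=a,\\ W/K^s&\text{if }d\ne a.\end{cases}$$

The restriction $s\ge3$ enters through the following inequality.

**3.1. Lemma.** *For $s\ge3$, $v\ge0$ and $|\tau|\le1$,*

$$(\cosh sv+\tau\sinh sv)^{1/s}\cosh v\le\exp\Bigl(\Bigl(\tau+\frac{s+1}2v\Bigr)\tanh v\Bigr).$$

**Proof.** Equality holds at $v=0$, so it suffices to compare logarithmic derivatives for $v>0$. With $C=\cosh v$ and $U=\cosh sv+\tau\sinh sv$, we need

$$\frac{\sinh sv+\tau\cosh sv}{U}-\frac{\tau}{C^2}\le\frac{s-1}2\tanh v+\frac{(s+1)v}{2C^2}.$$

Eliminating $\tau$, the left side becomes

$$\frac{(1+C^{-2})\cosh sv-1/U-U/C^2}{\sinh sv}.$$

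Since $1/U+U/C^2\ge2/C$, it is enough to show that

$$\frac{(C^2+1)\cosh sv-2C}{\sinh sv}\le\frac{s-1}4\sinh2v+\frac{s+1}2v. \tag{8}$$

The derivative of the left side of (8) with respect to $s$ is

$$v\Bigl(1-\frac{(\cosh sv-C)^2}{\sinh^2sv}\Bigr)\le v,$$

while that of the right side is at least $v$. We may therefore take $s=3$.

After multiplication by $\sinh3v$, the addition formulas reduce (8) to $3\sinh v\sinh2v\le2v\sinh3v$. This is the same as $3\le2v\coth v+2v\coth2v$, which holds because $u\coth u\ge1$ for $u>0$. □

Suppose for the moment that the sample size is a Poisson variable of mean $m'$. Then all the counts are independent Poisson variables, with means $\mu_y=m'P\{(x_i,y)\}$. The next lemma accounts for one point of the domain, however light or heavy it is.

**3.2. Lemma.** *Let $N_+$ and $N_-$ be independent Poisson variables with means $\mu_+$ and $\mu_-$. For $a=\pm1$,*

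$$E\Bigl[R_a^{1/s}\,e^{\gamma(\mu_{-d}-\mu_{-a})}\Bigr]\le\exp\bigl((1+o(1))\kappa\gamma^2(\mu_++\mu_-)\bigr)$$

*as $\gamma\to0$, uniformly in $p_\pm$ and $\mu_\pm$, and for $s$ in any bounded part of $[3,\infty)$.*

**Proof.** By symmetry let $a=+1$. The expectation is the sum of a term for $d=+1$ and a term for $d=-1$. In the first, the integrand is $W^{1/s}$. In the second it is $W^{1/s}$ times

$$(1+\gamma)^{N_-}(1-\gamma)^{N_+}e^{\gamma(\mu_+-\mu_-)},$$

which is the likelihood ratio that changes the two means to $(1-\gamma)\mu_+$ and $(1+\gamma)\mu_-$.

Both terms can therefore be generated by thinning the same pair of independent Poisson variables $t_+,t_-$, with means $\mu_+$ and $(1+\gamma)\mu_-$. In the term for $d$, put $N_d=t_d$ and $N_{-d}=t_{-d}-J$. Here $J$ is binomial with parameters $t_{-d}$ and $\theta$, where $\theta=\gamma/(1+\gamma)$ for $d=+1$ and $\theta=\gamma$ for $d=-1$. That term is then the expectation of

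$$[p_d+\lambda(t_d-t_{-d}+J)]_0^1\cdot W^{1/s}. \tag{9}$$

Condition on $t_+$ and $t_-$, and put

$$t=t_++t_-,\qquad z=t_+-t_-,\qquad v=\tfrac12z\ln(1+\gamma),\qquad G=(p_+e^{sv}+p_-e^{-sv})^{1/s}.$$

The first factor of (9) increases with $J$ and the second decreases. So the expectation of their product is at most the product of their expectations. For either value of $\theta$, expansion to second order gives

$$\theta+(1-\theta)(1-\gamma)^{-s}=(1+\gamma)^se^{O(\gamma^3)}.$$

Hence $E[K^s]=e^{-2sdv+O(\gamma^3t)}$, and Jensen's inequality gives $E[W^{1/s}]\le Ge^{-dv+O(\gamma^3t)}$. Raising $\theta$ to $\gamma$ can only increase the expectation of the first factor. The two terms together are thus at most $e^{O(\gamma^3t)}S$, where

$$S=G\Bigl(e^{-v}\,E[p_++\lambda z+\lambda J_-]_0^1+e^{v}\,E[p_--\lambda z+\lambda J_+]_0^1\Bigr)$$

and $J_\pm$ is binomial with parameters $t_\pm$ and $\gamma$. We will show that, uniformly in $t_\pm$,

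$$S\le\exp\bigl((1+o(1))\lambda\gamma t\bigr). \tag{10}$$

The lemma then follows on averaging over $t$, which is Poisson with mean at most $(1+\gamma)(\mu_++\mu_-)$.

The expression $S$ is symmetric in the two labels, so assume that $z\ge0$. For all real $\alpha$ and $\alpha'$ we have

$$G\bigl(e^{-v}(p_++\lambda z+\alpha)+e^v(p_--\lambda z+\alpha')\bigr)\le\exp\bigl(\alpha+\alpha'+(\alpha'-\alpha-\eta\lambda z)\tanh v\bigr). \tag{11}$$

Indeed, with $\tau=p_+-p_-$, the left side equals

$$G\cosh v\,\bigl(1+\alpha+\alpha'+(\alpha'-\alpha-\tau-2\lambda z)\tanh v\bigr).$$

Apply $1+u\le e^u$ to the last factor. Lemma 3.1 bounds $G\cosh v$ by $\exp((\tau+4\kappa v)\tanh v)$. Finally, $2\lambda z-4\kappa v\ge2\eta\kappa\gamma z\ge\eta\lambda z$, which gives (11).

Suppose first that $\lambda z\le p_-$. Both quantities truncated in $S$ are nonnegative, so dropping the truncations can only increase $S$. Apply (11) with $\alpha=\lambda\gamma t_-$ and $\alpha'=\lambda\gamma t_+$. Since $\alpha'-\alpha=\lambda\gamma z\le\eta\lambda z$, we obtain $S\le e^{\lambda\gamma t}$.

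Suppose now that $\lambda z>p_-$, so that $p_++\lambda z>1$. Consider each value of $J_+$ separately. If $p_--\lambda z+\lambda J_+<0$, the expression for $S$ reduces to $Ge^{-v}\le1$. Otherwise (11) applies with $\alpha=0$ and $\alpha'=\lambda J_+$. Consequently

$$S\le E\exp\bigl(\lambda J_++\lambda(J_+-\eta z)_+\tanh v\bigr).$$

We use $E[e^{uJ_+}]\le\exp(\gamma t_+(e^u-1))$ in three cases.

(i) If $z\le\eta t$, then $t_+\le(1+\eta)t/2$. The exponent is at most $2\lambda J_+$, and (10) follows.

(ii) If $v\le\eta$, the exponent is at most $(1+\eta)\lambda J_+$, and (10) follows again.

(iii) Otherwise $z>\eta t$ and $t\ge z\ge2\eta/\gamma$. When $J_+\le\eta^2t$, the exponent is just $\lambda J_+$. For small $\gamma$, the remaining values of $J_+$ contribute at most

$$e^{2\lambda t}\Pr[J_+>\eta^2t]\le e^{(2\lambda+2\gamma-\eta^2)t}\le e^{-\eta^2t/2}\le\exp(-\gamma^{-1/4}).$$

This is $o(\gamma^2)$, and it is absorbed into (10) because $t\ge1$. □

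We can now state the answer. Let

$$\Lambda=\min_{s\ge3}\,(s+1)\Bigl(\frac Ls+D\Bigr)=\begin{cases}(\sqrt L+\sqrt D)^2&\text{if }D\le L/9,\\[2pt] \frac43L+4D&\text{if }D\ge L/9.\end{cases}$$

**3.3. Theorem.** *As $r\to\infty$ and $\varepsilon\to0$, at any relative rate and uniformly in $0<\delta\le1/2$,*

$$m^*(r,\varepsilon,\delta)=(1+o(1))\frac{\Lambda}{2\varepsilon^2}.$$

**Proof.** Fix $0<\zeta<1/3$.

*Upper bound.* Choose $s\in[3,1/\zeta]$ with $(s+1)(L/s+D)\le(1+\zeta)\Lambda$. The minimizing $s$ will do if it lies in this interval, and $s=1/\zeta$ will do otherwise. Run the weighted sweep with $\gamma=\varepsilon/(2\kappa)$ on a sample whose size is Poisson with mean

$$m'=(1+\zeta)^2\Lambda/(2\varepsilon^2).$$

Let $f$ be a best member of $H$, and take $a=f(x_i)$ at each point. The ratio of the total weight to the weight of $f$ starts at no more than $r$ and ends at no less than $1$. So the product of the factors $R_a$ is at least $1/r$. The sum of the quantities $\mu_{-d}-\mu_{-a}$ is $m'$ times the excess of $g$.

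The counts at $x_i$ are independent of everything done at earlier points. Applying Lemma 3.2 successively therefore gives

$$E\exp(\gamma m'\cdot\text{excess})\le r^{1/s}\exp\bigl((1+o(1))\kappa\gamma^2m'\bigr).$$

By Markov's inequality, for large $r$ and small $\varepsilon$,

$$\Pr[\text{excess}>\varepsilon]\le\exp\Bigl(\frac Ls-\frac{(2-o(1))\varepsilon^2m'}{s+1}\Bigr)\le e^{-D-\zeta^2L/2}\le\frac\delta2.$$

Given $\lceil(1+\zeta)m'\rceil$ observations, the learner can draw the Poisson sample size itself. It runs short with probability at most $e^{-\zeta^2m'/3}$. This is at most $\delta/2$, because $m'\ge(L+D)/(2\varepsilon^2)$.

*Lower bound.* Let $m\le(1-\zeta)\Lambda/(2\varepsilon^2)$, and fix a learner for $H_n$, where $n=\lfloor\log_2r\rfloor-1$. Choose $\rho$ and $u\le1$ as follows:

(a) if $D\le\sqrt L$, let $\rho=0$ and $u=1$;

(b) if $\sqrt L<D\le L/9$, let $\rho=\sqrt{D/L}$ and $u=1$;

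(c) if $D>L/9$, let $\rho=1/3$ and $u=16L/(9\Lambda)$.

In cases (b) and (c), substitution gives

$$\frac{u\Lambda}{(1+\rho)^2}=L,\qquad\rho^2L+\frac{(1-u)\Lambda}4=D. \tag{12}$$

In case (a) the first identity holds up to a factor $1+o(1)$.

Let $Q(\theta,\theta_*)$ be the law of the following experiment. Draw $(w,b)$ uniformly. Draw $m$ independent points, each uniform on the cube with probability $u$ and equal to $*$ otherwise. Label them independently, with mean $\theta(-1)^{w\cdot x}$ on the cube and mean $\theta_*b$ at $*$. Then run the learner to obtain $g$.

Put $\varepsilon'=\varepsilon/(1-1/n)$. We compare three experiments:

$$Q_0=Q(0,0),\qquad Q_1=Q\Bigl(\frac{2\varepsilon'}{1+\rho},0\Bigr),\qquad Q_2=Q(2\varepsilon',\varepsilon').$$

Under $Q_2$, the function $f_{w,b}$ is a best hypothesis, and the excess of $g$ is

$$u\varepsilon'(1-\hat g(w))+(1-u)\varepsilon'\,\mathbf 1\{g(*)\ne b\}.$$

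This exceeds $\varepsilon$ on the event $F=\{\hat g(w)<1/n,\ g(*)\ne b\}$. When $u=1$, the first of these two conditions is enough. We will show that the learner fails under $Q_2$ with probability greater than $\delta$. It then does so for some fixed $(w,b)$.

Suppose that $\ln(dQ/dQ')$ has mean at most $I$ and variance $O(I)$ under $Q$. Chebyshev's inequality shows that, for every event $A$ and every $h>0$,

$$Q(A)\le e^{I+h}Q'(A)+O(I/h^2). \tag{13}$$

For a single $\pm1$ label whose means under two laws are $\theta$ and $\theta'$, both tending to $0$, the log-likelihood ratio has mean $(1+o(1))(\theta-\theta')^2/2$ and second moment $O((\theta-\theta')^2)$. Given $(w,b)$, the log-likelihood ratio between two of our experiments is a sum of $m$ independent terms, whose distribution does not depend on $(w,b)$. So (13) applies to both comparisons below.

For $Q_1$ against $Q_0$, the mean is

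$$(1+o(1))\frac{2\varepsilon^2mu}{(1+\rho)^2}\le(1-\zeta+o(1))L.$$

Under $Q_0$ the output is independent of $w$. By (4), the event $\hat g(w)\ge1/n$ then has probability at most $n^22^{-n}=e^{-(1-o(1))L}$. By (13) with $h=\zeta L/2$, it has probability $o(1)$ under $Q_1$. In case (a) we have $Q_1=Q_2$, so the learner fails with probability $1-o(1)>\delta$.

In cases (b) and (c), note that under $Q_1$ the sign $b$ is independent of $(w,g)$. Hence $Q_1(F)=1/2-o(1)$. For $Q_1$ against $Q_2$, the mean is, by (12),

$$(1+o(1))\,2\varepsilon^2m\Bigl(\frac{u\rho^2}{(1+\rho)^2}+\frac{1-u}4\Bigr)\le(1-\zeta+o(1))D.$$

Here $D\to\infty$, so (13) with $h=\zeta D/2$ gives

$$Q_2(F)\ge\bigl(\tfrac12-o(1)\bigr)e^{-(1-\zeta/2+o(1))D}>\delta.$$

Since $\zeta$ was arbitrary, the theorem follows. □

The change of formula at $\delta=r^{-1/9}$ has the same cause as the change in Section 2. At moderate confidence the parities alone form the hardest problem. At high confidence it pays the adversary to move some of the mass to a single point, where the learner is either wholly right or wholly wrong.

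For comparison, the usual bound for choosing the hypothesis with the fewest errors on the sample is $2\ln(2r/\delta)/\varepsilon^2$. To first order, this has $4(L+D)$ in place of $\Lambda$. Applying Hoeffding's inequality separately to the best hypothesis improves it to $(\sqrt{L+D}+\sqrt D)^2$. Theorem 3.3 shows that the improved bound is optimal to first order when $D/L$ tends to $0$ or to infinity, and that it can be beaten at every fixed positive ratio. At $\delta=r^{-1/3}$, for instance, it gives $3L$, while $\Lambda=8L/3$.

## 4. Open problems

The sweep needs the shares $p_y$, whereas an Occam-algorithm in the sense of [1] supplies only one short consistent hypothesis. Suppose that such an algorithm always finds a hypothesis of at most $n$ bits. Is there then a polynomial-time learner that needs only $(1+o(1))n/(2\varepsilon)$ observations at fixed confidence? A negative answer would mean that a bit has one price for efficient learners and another for unrestricted ones.

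We also do not know whether our sample sizes can be attained without coins, or by a single learner that is not told $\delta$. Finally, Sections 2 and 3 treat the two extremes, in which the best hypothesis has error $0$ or is unrestricted. What is the exact sample size when its error is known to be at most a given level?
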